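# Public Persuasion for Algorithmic Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who keeps an assessment rule secret can guide decision subjects through personalized recommendations. The existing persuasion model of recourse assumes that subjects never compare recommendations, that their features and costs are known, and that the rule is linear. We determine what is lost when all three assumptions are dropped.

Suppose that actions never hurt, that they are equally desirable to the decision maker, and that their costs vary by a factor of $\rho$. We show that one public announcement, a *weighted shortlist* of candidate rules, obtains from every subject a fraction
$$1-\exp\Big(-\frac{\beta}{1+\ln\rho}\Big)$$
of the utility of optimal private persuasion, up to an error that vanishes as costs become small relative to the value of approval. Here $\beta\le1$ bounds what the announcement leaks about the rule. The policy works for every prior and model class, uses only samples from the prior, and respects incentives exactly.

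The constant is optimal, even among policies tailored to the population. It is also a computational threshold: for $\beta=1$, approximating the optimal *public* policy within any better factor is NP-hard. Finally, we extend the guarantee to privately informed subjects and to graded effort, and prove that it has no analogue for deterring manipulation.

## 1 Introduction

Lenders, employers and universities often assess people with models that they do not disclose. They may still want those people to improve. A bank, for instance, benefits when applicants pay down debt, but applicants will do so only if it is likely enough to change the decision.

Harris et al. [1] model this as Bayesian persuasion [2]. The decision maker commits to a randomized policy for recommending actions, and the subject follows a recommendation because it is optimal given what it reveals. They show that such a policy can be arbitrarily better than both full disclosure and silence.

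Their analysis treats one subject at a time. Real applicants talk to each other, and all their recommendations concern the same rule. Pooled recommendations may stop being persuasive and may expose the rule. Harris et al. leave this *public* version of the problem open, together with non-linear rules and subjects with unknown parameters. General results are discouraging: public persuasion can be polynomially worse than private persuasion, and its optimum is NP-hard to approximate within any constant [4]. We ask: *how much of the value of personalized recourse survives when everything the decision maker says is heard by everyone?*

> **Figure 1: Interaction protocol for public recourse**
> 1. The decision maker and the subjects share a prior over assessment rules.
> 2. The decision maker commits to a public policy and then learns the rule.
> 3. One signal is drawn from the policy and shown to all subjects.
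> 4. Each subject takes a best action under the posterior.
> 5. The rule assesses every subject.

**Our contributions.** We find the best possible guarantee and a simple policy that attains it. Let $\rho$ be the ratio between the largest and smallest action cost, and let $H=1+\ln\rho$.

1. Hiding the true rule among harmonically weighted decoys retains a fraction $1-e^{-\beta/H}$ of the private optimum, for all subjects at once. No public policy guarantees more. Moreover, in the worst case any policy that does this well lets an observer shortlist the true rule with probability about $\beta$. The constant is exact in the small-cost limit, and we give explicit bounds for fixed costs (Section 3).
2. Beating the factor $1-e^{-1/H}$ is NP-hard, even against the weaker benchmark of the optimal public policy. Thus a policy that never looks at the subjects is an optimal approximation algorithm (Section 4).
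3. Logarithmic guarantees persist when subjects observe decisions privately, or when more effort is preferred to less. They fail when subjects can game the rule. With one free manipulation, full disclosure is worst-case optimal. With two, no positive guarantee exists (Section 5).

### 1.1 Related work

**Strategic responses to undisclosed models.** Our model is that of [1]. Ghalme et al. [10] and Bechavod et al. [11] study subjects who learn the rule from others. Cohen et al. [12] let a learner announce a set containing its classifier in order to improve accuracy. Our announcement is randomized and weighted, and its benchmark is optimal private persuasion.

**Public persuasion.** Following the hardness result of Dughmi and Xu [4], algorithms have been obtained by fixing the number of states or by relaxing incentives additively [5, 6]. An additive relaxation is informative for recourse only if it is smaller than the costs. Public signals can lose a factor equal to the number of receiver types [7]. Haghtalab et al. [8] bound the loss from $k$ leaked signals when the state is binary. Our bounds do not depend on the number of states, subjects or actions.

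**Unknown receivers.** The closest guarantee we know is due to Babichenko et al. [9]. For a binary-action receiver with unknown utility, they obtain a logarithmic ratio if the receiver's ranking of the states is known. Without such a ranking, the ratio vanishes as the number of states grows. Our subjects share no ranking, and our ratio is independent of the prior. Harmonic hedging against an unknown threshold is a standard idea that also appears in their work.

**Techniques.** Planting the true state among prior samples is due to Dughmi and Xu [3] and is reused in [1]. There the samples feed a linear program for a known receiver. We plant non-uniformly and publish the samples. Our reduction follows Feige's approach to maximum coverage [13], with the color symmetry used in [14] and the dummy questions of [15]. Mixing many scales to obtain logarithmic hardness also occurs for unique coverage [16].

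## 2 Setting and background

An assessment rule $\theta\in\Theta$ is drawn from a common prior $\Pi$. A decision subject has a finite action set $\mathcal A$ containing the null action $a_\emptyset$. Let $Y_a(\theta)\in\{0,1\}$ indicate approval after action $a$. In [1],
$$Y_a(\theta)=\mathbf 1\{(\mathbf x_0+\Delta\mathbf x(a))^\top\theta\ge0\},$$
where the last coordinate of $\mathbf x_0$ is the constant $1$. Our guarantees allow arbitrary measurable $Y_a$, and our impossibility results use linear rules.

The subject's utility is $Y_a(\theta)-\gamma(a)$, with $\gamma(a_\emptyset)=0$. This is an affine rescaling of the utility in [1], with $\gamma=c/2$. The decision maker receives $u_{dm}(a)$, with $u_{dm}(a_\emptyset)=0$. Ties are broken in the decision maker's favor.

Fix $0<\gamma_0\le\gamma_1\le1$, and put $\rho=\gamma_1/\gamma_0$ and $H=1+\ln\rho$.

**Definition 2.1 (Regular subject).** A subject is *regular* if every $a\ne a_\emptyset$ satisfies:

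- (R1) $Y_a\ge Y_{a_\emptyset}$, so acting never hurts;
- (R2) $u_{dm}(a)=1$;
- (R3) $\gamma(a)\in[\gamma_0,\gamma_1]$.

The example in [1, Section 3] is regular, and the main experiments of [1] use (R2). Condition (R1) holds when the direction of improvement is known, or when inaction is certain to be rejected. Section 5 relaxes (R1) and (R2).

### 2.1 Public persuasion in the recourse setting

**Definition 2.2 (Public signaling policy).** A *public policy* $\mathcal S$ is a randomized map from $\Theta$ to a set of signals. It is *$\beta$-secret* if $\mathcal S(\theta)$ and $\mathcal S(\theta')$ are within total variation distance $\beta$ for all $\theta,\theta'$.

A $\beta$-secret signal raises the success probability of any attempt to reconstruct $\theta$ by at most $\beta$. Every policy is $1$-secret.

Let $U(\mathcal S)$ be the decision maker's expected utility from a subject who best-responds to the signal. Let $\mathrm{OPT}$ be its supremum over policies designed for that subject alone. By the revelation principle, this is the value of the linear program OPT-LP of [1].

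A *population* $P$ is a finite measure on subjects. We write $U(\mathcal S;P)$ and $\mathrm{OPT}(P)$ for the integrals over $P$, and set $\mathrm{PUB}(P)=\sup_{\mathcal S}U(\mathcal S;P)$.

A decision maker who knows the subjects can withhold the signal and send only their best responses to it. These recommendations are exactly Bayesian incentive-compatible (BIC) even when every subject sees all of them, because each is optimal given the signal that determines them all.

## 3 Characterizing the utility of public persuasion

For a given subject, define the cost of the cheapest action that overturns a rejection under $\theta$:
$$T(\theta)=\min\{\gamma(a):Y_a(\theta)=1,\ Y_{a_\emptyset}(\theta)=0\}.$$
We use the conventions $\min\emptyset=\infty$ and $1/\infty=0$. The private optimum has a closed form, proved in Appendix B.

**Proposition 3.1.** *For a regular subject, $\mathrm{OPT}=\min\{1,\Phi\}$, where $\Phi=\mathbb E_\Pi[1/T]$.*

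Full disclosure obtains only $\Pi(T<\infty)$, which can be as small as $\gamma_0\cdot\mathrm{OPT}$. The private policy does better by pooling each rule under which effort pays with rules under which it does not. Different subjects need different pools. Our policy forms one pool at random.

> **Algorithm 1: Harmonic shortlist**
>
> *Input:* the rule $\theta$, a cost range $[\gamma_0,\gamma_1]$, and $\beta\in(\gamma_1,1]$.
> 1. Set $\Lambda=(\beta-\gamma_1)/H$ and $K=\lfloor\Lambda/\gamma_0\rfloor+1$.
> 2. Set $w_1=\gamma_1$ and $w_j=\min\{\gamma_1,\Lambda/(j-1)\}$ for $2\le j\le K$. Set $w_0=1-\sum_{j\ge1}w_j$.
> 3. Independently draw $\theta_1,\dots,\theta_K\sim\Pi$ and an index $J$ with $\mathbb P(J=j)=w_j$.
> 4. If $J\ge1$, replace $\theta_J$ by $\theta$. Publish $(\theta_1,\dots,\theta_K)$.

**Theorem 3.2 (Universal guarantee).** *For every prior, Algorithm 1 is $\beta$-secret. For every regular subject, it satisfies*
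$$U(\mathcal S)\ \ge\ \Big(1-e^{-(\beta-\gamma_1)/H}\Big)\,\mathrm{OPT}.$$

*Proof sketch.* The posterior gives weight at least $w_j$ to $\theta_j$. Hence a single entry with $T(\theta_j)\le w_j$ makes the subject act. At least $\Lambda/t$ entries have weight at least $t$, so the expected number of such entries is at least $\Lambda\Phi$. The entries are independent, so one exists with probability at least $1-e^{-\Lambda\Phi}$. Appendix C gives the full proof.

Appendix C also shows that, without a secrecy requirement, mixing in full disclosure guarantees $\mathrm{OPT}/(4H+2)$ for every cost range.

Algorithm 1 may put the true rule on a short list. The next theorem shows that this exposure is necessary, and that knowing the population does not help in the worst case.

**Theorem 3.3 (Persuasion requires exposure).** *Let $\gamma_1<1$ and $N\ge2$. There are a prior on $N$ linear rules with two features, and a population $P$ of regular subjects, such that $\mathrm{OPT}(P)\ge1-(N\gamma_0)^{-1/2}$ and every public policy satisfies*
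$$U(\mathcal S;P)\le1-\exp\Big(-\frac{\xi}{(1-\gamma_1)H}\Big).$$
*Here $\xi$ is the probability that the true rule is among the at most $1/\gamma_0$ rules of posterior probability at least $\gamma_0$. If $\mathcal S$ is $\beta$-secret, then $\xi\le\beta+1/(N\gamma_0)$.*

The proof is in Appendix D. Letting $N\to\infty$ gives our main characterization.

**Corollary 3.4 (Price of publicity).** *Let $\gamma_1<\beta$. Let $\alpha^*$ be the infimum, over priors and regular populations, of the best ratio $U(\mathcal S;P)/\mathrm{OPT}(P)$ attainable by $\beta$-secret policies. Then*
$$1-e^{-(\beta-\gamma_1)/H}\ \le\ \alpha^*\ \le\ 1-e^{-\beta/((1-\gamma_1)H)}.$$
*In particular, $\alpha^*\to1-e^{-\beta/(1+\ln\rho)}$ as $\gamma_1\to0$ with $\rho$ and $\beta$ fixed.*

Small costs are the regime in which [1] finds unbounded gains from persuasion. For $\beta=1$, the limit is about $0.63$ at $\rho=1$, $0.26$ at $\rho=10$, and $0.12$ at $\rho=1000$. In the same limit, full disclosure and silence both guarantee zero.

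## 4 Computing the optimal public signaling policy

Corollary 3.4 leaves open whether one can efficiently find a much better public policy on the instances where one exists. One cannot, unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.1 (Optimal inapproximability).** *Fix $\rho\ge1$ and $\epsilon\in(0,1)$. Given an explicit finite prior and a finite weighted population $P$ of regular subjects with cost ratio at most $\rho$, it is NP-hard to distinguish*
$$\mathrm{PUB}(P)\ge1-\epsilon\qquad\text{from}\qquad\mathrm{PUB}(P)\le1-e^{-1/H}+\epsilon.$$
*If each subject has only one non-null action, it is NP-hard to distinguish*
$$\mathrm{PUB}(P)\ge1-\epsilon\qquad\text{from}\qquad\mathrm{PUB}(P)\le1/H+\epsilon.$$
*Both statements hold for linear rules, with the dimension and number of actions bounded in terms of $\rho$ and $\epsilon$, with $\gamma_1\le\epsilon$, and with $1/\gamma_0$ polynomial in the input size.*

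*Proof sketch.* Rules are question-answer pairs of a two-prover game. If the game is satisfiable, the rules split into perfect strategies, and announcing the strategy that contains $\theta$ achieves utility near $1$. If the game has low value, a posterior can rarely spread its weight over several questions in a way that helps the same action. It must rely on individual heavy questions, which obey the same budget as the entries of a shortlist. Appendix E gives the full proof.

On these instances Algorithm 1 runs in polynomial time. Since $\mathrm{PUB}\le\mathrm{OPT}$, its approximation ratio for $\beta=1$ is at least $1-e^{-1/H}-\epsilon$, matching the first bound. Also,
$$H\le(1-e^{-1/H})^{-1}\le H+1.$$
So in the binary-action setting of [4], the loss factor for regular subjects with small costs is determined to within an additive $1$.

## 5 Beyond regular subjects

The results of this section are proved in Appendix F.

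**Privately informed subjects.** A subject seeking recourse usually knows that they were rejected, and may know their friends' decisions too. Suppose the subject observes which cell $C$ of a finite partition of $\Theta$ contains $\theta$, and that $Y_{a_\emptyset}$ is constant on each cell. The decision maker need not know the partition. Let $\mathrm{OPT}_C$ be the private optimum under the prior $\Pi(\cdot\mid C)$.

The next theorem does not require (R1). It therefore covers Gaussian priors over linear rules, under which actions can backfire.

**Theorem 5.1.** *Let $q_0\in(0,1]$ and $4\gamma_1<\beta\le1/2$. Run Algorithm 1 on the range $[4q_0\gamma_0,4\gamma_1]$, so that $\Lambda=(\beta-4\gamma_1)/(1+\ln(\rho/q_0))$. For every such subject satisfying (R2) and (R3), and every cell with $\Pi(C)\ge q_0$,*
$$\mathbb P(\text{the subject acts}\mid\theta\in C)\ge\tfrac14\big(1-e^{-\Lambda/4}\big)\,\mathrm{OPT}_C.$$

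If there are at most $n$ cells, choosing $q_0=\delta/n$ covers all but probability $\delta$.

**Graded effort.** Call a subject a *ladder* if (R3) holds and $\gamma(a)\le\gamma(a')$ implies $Y_a\le Y_{a'}$ for all $a,a'\in\mathcal A$. Paying off increasing amounts of debt is an example.

**Theorem 5.2.** *For a ladder, let $u_{dm}(a)=\varphi(\gamma(a))$, where $\varphi$ is continuous, concave and nondecreasing with $\varphi(0)=0$. Then Algorithm 1 satisfies*
$$U(\mathcal S)\ge\tfrac12\big(1-e^{-(\beta-\gamma_1)/H}\big)\,\mathrm{OPT}.$$

**Manipulation.** A *free manipulation* is an extra action $b$ with $Y_b\ge Y_{a_\emptyset}$, $\gamma(b)=0$ and $u_{dm}(b)=0$.

**Theorem 5.3.** *Let $\gamma_0\le1/2$, and consider regular subjects who are also given free manipulations.*

1. *With one manipulation each, $\inf\mathrm{PUB}(P)/\mathrm{OPT}(P)=\gamma_0$. Full disclosure achieves this guarantee.*
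2. *With two manipulations each, $\inf\mathrm{PUB}(P)/\mathrm{OPT}(P)=0$.*

*Both infima are over priors and populations, and both are approached by linear rules.*

## 6 Conclusion

A decision maker who wants to encourage effort loses only a factor of about $1+\ln\rho$ by speaking publicly, and no further factor by knowing only the range of the subjects' costs. Deterring manipulation, in contrast, can depend entirely on private communication. Two questions remain.

**Structured priors.** Our impossibility results use worst-case finite priors. Gaussian priors may allow better constants or stronger forms of secrecy.

**Single actions.** For subjects with one non-null action, we place the small-cost approximation threshold between $1-e^{-1/H}$ and $1/H$. We do not determine its exact value.

## A Societal implications

Subjects can ignore a shortlist, so it never leaves them worse off in expectation than silence. It can leave them worse off than full disclosure, because it sometimes induces effort that does not change the decision. Also, $\beta$-secrecy permits the true rule to appear on the list with probability up to $\beta$, which may be unacceptable for sensitive models.

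## B Proof of Proposition 3.1

Let $M_a=\{Y_a=1,\ Y_{a_\emptyset}=0\}$. By (R1), (R2) and tie-breaking, a subject with posterior $\mu$ acts if and only if
$$\mu(M_a)\ge\gamma(a)\quad\text{for some }a\ne a_\emptyset.\tag{1}$$

*Upper bound.* We have $T\le\gamma(a)$ on $M_a$, so (1) implies $\mathbb E_\mu[1/T]\ge1$. Posteriors average to the prior. Markov's inequality therefore gives $\mathrm{OPT}\le\Phi$. Clearly $\mathrm{OPT}\le1$.

*Lower bound.* Partition $\{T<\infty\}$ into sets $R_a\subseteq M_a$ on which $T=\gamma(a)$, and let $R_\infty=\{T=\infty\}$. We aim to send signal $a$ on $R_a$, and on an additional mass $\Pi(R_a)(1/\gamma(a)-1)$ taken at random from $R_\infty$. The additional masses sum to $\Phi-1+\Pi(R_\infty)$.

If $\Phi\le1$, this is feasible, and these signals have total probability $\Phi$. If $\Phi>1$, scale the additional masses down so that they exhaust $R_\infty$. The signals then have total probability $1$. In both cases signal $a$ gives $\mu(R_a)\ge\gamma(a)$, so the subject acts. ∎

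## C Proof of Theorem 3.2

We use two lemmas.

**Lemma C.1.** *We have $\sum_{j\ge1}w_j\le\beta$. When $\theta\sim\Pi$, the published entries are i.i.d. from $\Pi$, and the posterior is $\mu=w_0\Pi+\sum_{j\ge1}w_j\delta_{\theta_j}$.*

**Lemma C.2.** *For every measurable $t:\Theta\to[\gamma_0,\gamma_1]\cup\{\infty\}$,*
$$\mathbb P\big(t(\theta_j)\le w_j\text{ for some }j\ge1\big)\ge1-e^{-\Lambda\,\mathbb E_\Pi[1/t]}.$$

Two runs of Algorithm 1 on different rules, using the same randomness, agree when $J=0$. By Lemma C.1, the policy is therefore $\beta$-secret.

If $T(\theta_j)\le w_j$, the action $a$ attaining $T(\theta_j)$ satisfies $\mu(M_a)\ge w_j\ge\gamma(a)$, so the subject acts by (1). Lemma C.2 and concavity give
$$U(\mathcal S)\ge1-e^{-\Lambda\Phi}\ge(1-e^{-\Lambda})\min\{1,\Phi\}.$$
Proposition 3.1 completes the proof. ∎

**Proof of Lemma C.1.** By monotonicity,
$$\sum_{j=2}^Kw_j\le\int_0^{\Lambda/\gamma_0}\min\{\gamma_1,\Lambda/s\}\,ds=\Lambda(1+\ln\rho)=\beta-\gamma_1.$$
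Given any value of $J$, the list has law $\Pi^K$. Hence the list is independent of $J$. Given the list and $J=j\ge1$, the rule equals $\theta_j$. Given the list and $J=0$, it has law $\Pi$. ∎

**Proof of Lemma C.2.** For $s\in[\gamma_0,\gamma_1]$, exactly $\lfloor\Lambda/s\rfloor+1\ge\Lambda/s$ indices $j\ge1$ have $w_j\ge s$. So the numbers $p_j=\Pi(t\le w_j)$ sum to at least $\Lambda\,\mathbb E_\Pi[1/t]$. By independence, the failure probability is $\prod_j(1-p_j)\le e^{-\sum_jp_j}$. ∎

**Arbitrary cost ranges.** Take $\beta=1$, and note that $1-e^{-1/(2H)}\ge1/(2H+1)$. If $\gamma_1\le1/2$, Theorem 3.2 gives $\mathrm{OPT}/(2H+1)$. If $\gamma_0>1/2$, full disclosure gives $\mathrm{OPT}/2$.

Otherwise, split $\Phi=\Phi_1+\Phi_2$ into the contributions of $T\le1/2$ and $T>1/2$. By Lemma C.2, Algorithm 1 on $[\gamma_0,1/2]$ obtains at least $\min\{1,\Phi_1\}/(2H+1)$. Full disclosure obtains at least $\Phi_2/2$. A public fair coin between the two obtains at least $\mathrm{OPT}/(4H+2)$.

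## D Proof of Theorem 3.3

**Construction.** Let $\mathbf e_1,\dots,\mathbf e_N$ be distinct unit vectors in $\mathbb R^2$. The prior is uniform on the rules $(\mathbf e_s,-1)$. Every subject starts at $(0,0,1)$ and is rejected there. The action with $\Delta\mathbf x=(\mathbf e_s,0)$ succeeds under rule $s$ and under no other rule.

Generate a subject as follows.

- Draw a cost $\gamma$ from the law with an atom of mass $1/H$ at $\gamma_0$ and density $1/(H\gamma)$ on $(\gamma_0,\gamma_1]$.
- Put each $s$ into a set $R$ independently with probability $\gamma$.
- Give the subject the actions indexed by $R$, each at cost $\gamma$.

**Private utility.** Here $\Phi=|R|/(N\gamma)$. It has mean $1$ and variance at most $1/(N\gamma_0)$. Thus
$$\mathrm{OPT}(P)\ge1-\mathbb E|\Phi-1|\ge1-(N\gamma_0)^{-1/2}.$$

**Public utility.** Fix a posterior $\mu$. Let $n(t)=|\{s:\mu_s\ge t\}|$ and $L=\{s:\mu_s\ge\gamma_0\}$. Given $\gamma$, the subject acts with probability
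$$1-(1-\gamma)^{n(\gamma)}\le1-\exp\Big(-\frac{\gamma\,n(\gamma)}{1-\gamma_1}\Big).$$
Moreover,
$$H\cdot\mathbb E_\gamma[\gamma\,n(\gamma)]=\gamma_0n(\gamma_0)+\int_{\gamma_0}^{\gamma_1}n(t)\,dt=\sum_{s\in L}\min\{\mu_s,\gamma_1\}\le\mu(L).$$
The expectation of $\mu(L)$ over signals is $\xi$. Jensen's inequality, applied over both $\gamma$ and the signal, gives the utility bound.

**Secrecy.** The set $L$ is a function of the signal, and $|L|\le1/\gamma_0$. For a $\beta$-secret policy,
$$\xi=\frac1N\sum_s\mathbb P(s\in L\mid\text{rule }s)\le\beta+\frac1N\sum_s\mathbb P(s\in L\mid\text{rule }1)\le\beta+\frac1{N\gamma_0}.$$
∎

## E Proof of Theorem 4.1

We use two published results.

- **Gap coloring [14].** For some $\psi>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic. Call these the YES and NO cases.
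- **Parallel repetition [17].** If a two-prover one-round game has value at most $1-\delta$, its $r$-fold repetition has value at most $\kappa^r$. Here $\kappa<1$ depends only on $\delta>0$ and the number of possible answers.

The following observation lets us specify each action by the set of rules under which it succeeds.

**Lemma E.1.** *There are $N$ linear rules in dimension $2k+2$, and an initial point rejected by all of them, such that every set of at most $k$ rules is the success set of some action.*

*Proof.* Take rule $s\in\{1,\dots,N\}$ to be $(1,s,\dots,s^{2k},-1)$, and take $\mathbf x_0=(0,\dots,0,1)$. For a set $M$, let $\Delta\mathbf x$ list the coefficients of the polynomial $1-\prod_{t\in M}(s-t)^2$, padded with zeros. The score under rule $s$ is $-\prod_{t\in M}(s-t)^2$, which is nonnegative exactly when $s\in M$. ∎

### E.1 Construction

**Parameters.** For an integer $D_0\ge2$, put $D_1=\lfloor\rho D_0\rfloor$ and
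$$\lambda_{D_0}=1-\frac1{D_0},\qquad\lambda_D=\frac1D\quad(D_0<D\le D_1),\qquad h=\sum_{D=D_0}^{D_1}\lambda_D.$$
Since $h\to H$ as $D_0\to\infty$, we can fix $D_0$ with $1/h\le1/H+\epsilon/2$. Set $\tau=1/D_1$, and fix a rational $\eta>0$ with $5\eta D_1^3\le\epsilon/2$.

**The game.** Let $G$ be a 5-regular graph with edge set $E$. The first prover receives a uniform edge and answers with one of the six proper colorings of its endpoints. With probability $\eta$, the second prover receives a uniform endpoint of that edge and must give it the same color. Otherwise the second prover receives a blank, and the provers win.

In the NO case the value is at most $1-\eta\psi/2$. Indeed, the second prover's strategy is a coloring, and the first prover disagrees with it on at least one endpoint of each monochromatic edge.

Repeat the game $r$ times, where the constant $r$ is large enough that the NO value is at most $\eta^4\tau$ and $D_1^2\,5^{-r}\le\epsilon$. We use the following notation for the repeated game.

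- The first question $v$ is uniform on $V=E^r$, and its answers are indexed by $\ell\in[6]^r$.
- The second question is $z$. Its answer set $B_z$ consists of the colorings of its non-blank coordinates.
- $\pi_{v,z}(\ell)\in B_z$ is the unique answer consistent with $\ell$.

Given $z$, the question $v$ is uniform on a set of size at least $5^r$.

**Rules and actions.** The prior is uniform on $V\times[6]^r$. A *random $(z,b,D)$-action* is obtained by drawing $v_1,\dots,v_D$ independently from the law of $v$ given $z$. It costs $D/|V|$ and succeeds on
$$\bigcup_{j=1}^D\{v_j\}\times\pi_{v_j,z}^{-1}(b).$$
The null action always fails.

**Populations.** Draw $z$ as in the game, and independently draw $D$ with probability $\lambda_D/h$. For each $b\in B_z$, draw an independent $(z,b,D)$-action. In $P_{\rm multi}$, one subject owns all these actions. In $P_{\rm single}$, each action belongs to a separate subject. We enumerate all outcomes and give each subject the probability of its outcome as its weight.

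Both populations have polynomial size. Success sets have at most $D_16^r$ elements, so Lemma E.1 realizes them in constant dimension. Each subject has at most $3^r$ non-null actions. The costs have ratio at most $\rho$, are at most $D_15^{-r}\le\epsilon$, and are at least $1/|V|$.

### E.2 The YES case

Let $\chi$ be a proper coloring. For $g=(g_1,\dots,g_r)\in S_3^r$, let $\Theta_g$ consist of the pairs $(v,\ell)$ in which, for every $i$, $\ell$ colors the $i$th edge of $v$ according to $g_i\circ\chi$. The group $S_3$ acts simply transitively on the proper colorings of an edge. Hence the sets $\Theta_g$ partition the rules, and each contains exactly one rule for each $v$.

Announce the $g$ with $\theta\in\Theta_g$. For each $z$, let $b$ be the answer that colors each non-blank coordinate $z_i$ by $g_i(\chi(z_i))$. If $v_1,\dots,v_D$ are distinct, the $(z,b,D)$-action has posterior success probability $D/|V|$, so its owner acts. They are distinct with probability at least $1-D_1^25^{-r}\ge1-\epsilon$. Thus both populations have $\mathrm{PUB}\ge1-\epsilon$.

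### E.3 The NO case

It suffices to bound the utility at an arbitrary posterior $\mu$. Define
$$f(v)=|V|\,\mu\big(\{v\}\times[6]^r\big),\qquad f_{z,b}(v)=|V|\,\mu\big(\{v\}\times\pi_{v,z}^{-1}(b)\big).$$
Then $\sum_bf_{z,b}(v)=f(v)$ and $\mathbb Ef=1$. Also define
$$y_{z,b}=\mathbb P\big(f_{z,b}(v)\ge\tau\mid z\big),\qquad\omega=\mathbb E_z\sum_by_{z,b}^2.$$

**Lemma E.2.** *In the NO case, $\omega\le5\eta/\tau$. In particular, $D_1^2\omega\le\epsilon/2$.*

We prove the lemma at the end of this appendix.

**A budget shared by all costs.** Let
$$n(t)=\mathbb E_z\sum_b\mathbb P\big(f_{z,b}(v)\ge t\mid z\big).$$
This function is nonincreasing, and $\int_0^\infty n(t)\,dt=\mathbb Ef=1$. Therefore
$$\sum_D\lambda_D\,D\,n(D-1)=(D_0-1)\,n(D_0-1)+\sum_{D>D_0}n(D-1)\le1.\tag{2}$$

**One action.** Fix $z,b,D$. Write $X_j=f_{z,b}(v_j)$ and $x_b=\mathbb P(X_1\ge D-1\mid z)$, so that $x_b\le y_{z,b}$.

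The action can satisfy (1) only if $\sum_jX_j\ge D$. In that case some $X_j$ is at least $D-1$, or two of them are at least $\tau$. Otherwise the sum would be less than $(D-1)+(D-1)\tau<D$. The probability that two of them are at least $\tau$ is at most $D^2y_{z,b}^2/2$.

**The single-action population.** By a union bound, the utility given $D$ is at most $D\,n(D-1)+D^2\omega$. Averaging over $D$, and using (2) and Lemma E.2, gives at most $1/h+\epsilon/2\le1/H+\epsilon$.

**The multi-action population.** Given $z$ and $D$, the subject acts with probability at most
$$1-\prod_b(1-x_b)^D+\frac{D^2}2\sum_by_{z,b}^2\ \le\ 1-e^{-D\sum_bx_b}+D^2\sum_by_{z,b}^2.$$
Here we replaced the factors $1-x_b$ by $e^{-x_b}$ one at a time, using $0\le e^{-x}-(1-x)\le x^2/2$.

Now average over $z$ and $D$. By Jensen's inequality, (2) and Lemma E.2, the utility is at most $1-e^{-1/h}+\epsilon/2\le1-e^{-1/H}+\epsilon$. This proves Theorem 4.1. ∎

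**Proof of Lemma E.2.** Draw $z$, and then draw $v,v'$ independently given $z$. Let $Q$ be the number of answers $b$ with both $f_{z,b}(v)\ge\tau$ and $f_{z,b}(v')\ge\tau$. Then $\omega=\mathbb EQ$. Let $f_-$ and $f_+$ be the smaller and the larger of $f(v)$ and $f(v')$. Note that $Q\le f_-/\tau$.

*Expansion.* In one coordinate, the transition from $v$ to $v'$ resamples the edge uniformly with probability $1-\eta$. Otherwise it applies a symmetric stochastic matrix. Its nontrivial eigenvalues therefore have absolute value at most $\eta$, and the same holds for its $r$th tensor power. So every $S\subseteq V$ of density $p$ satisfies
$$\mathbb P(v\in S,\ v'\in S)\le p^2+\eta p.\tag{3}$$

*Soundness.* Let the first prover answer $v$ by sampling from $\mu(\cdot\mid v)$, using a fixed answer if $f(v)=0$. Let $p_{z,v}$ be the law of the projection of this answer, so that $f_{z,b}(v)=f(v)\,p_{z,v}(b)$. Let the second prover sample $v'$ given $z$ and answer according to $p_{z,v'}$. Their winning probability is
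$$\mathbb E\sum_bp_{z,v}(b)\,p_{z,v'}(b)\le\eta^4\tau.\tag{4}$$

We split $\mathbb EQ$ over three events.

*Case 1: $f_->1/\eta$.* For $u\ge1/\eta$, the set $\{f>u\}$ has density at most $\eta$. So (3) gives $\mathbb P(f_->u)\le2\eta\,\mathbb P(f>u)$. Hence
$$\mathbb E\big[f_-\mathbf 1\{f_->1/\eta\}\big]=\int_0^\infty\mathbb P\big(f_->\max\{t,1/\eta\}\big)\,dt\le2\eta\int_0^\infty\mathbb P(f>t)\,dt=2\eta.$$
This case contributes at most $2\eta/\tau$.

*Case 2: $f_-\le1/\eta$ and $f_+>1/\eta^2$.* This event has probability at most $2\eta^2$, and on it $Q\le1/(\eta\tau)$. It contributes at most $2\eta/\tau$.

*Case 3: $f_-\le1/\eta$ and $f_+\le1/\eta^2$.* Here
$$Q\le\tau^{-2}\sum_bf_{z,b}(v)f_{z,b}(v')\le\tau^{-2}\eta^{-3}\sum_bp_{z,v}(b)\,p_{z,v'}(b).$$
By (4), this case contributes at most $\eta/\tau$. ∎

## F Proofs for Section 5

**Proof of Theorem 5.1.** If $Y_{a_\emptyset}=1$ on $C$, the subject never acts and $\mathrm{OPT}_C=0$. Otherwise (R1) holds on $C$. Then $\mathrm{OPT}_C=\min\{1,\Phi_C\}$, where $\Phi_C=\mathbb E[1/T\mid C]$.

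Put $q=\Pi(C)$, and let $A_j$ be the event that $\theta_j\in C$ and $4qT(\theta_j)\le w_j$. Apply Lemma C.2 on the range $[4q_0\gamma_0,4\gamma_1]$, with $t=4qT$ on $C$ and $t=\infty$ elsewhere. It shows that some $A_j$ occurs with probability at least $1-e^{-\Lambda\Phi_C/4}$.

Condition on $j$ being the first such index. Each entry $i>j$ lies in $C$ with probability $q$. Each entry $i<j$ lies in $C$ with probability
$$\frac{q-\mathbb P(A_i)}{1-\mathbb P(A_i)}\le q.$$
So the nonnegative variable $\mu(C)-w_j$ has conditional mean at most $q$. It is therefore at most $2q$ with conditional probability at least $1/2$. On that event, since $T(\theta_j)\le1/2$,
$$T(\theta_j)\,\mu(C)\le T(\theta_j)\,w_j+2q\,T(\theta_j)\le w_j.$$
The action attaining $T(\theta_j)$ then succeeds under $\mu(\cdot\mid C)$ with probability at least $w_j/\mu(C)\ge T(\theta_j)$. So a subject who observes $C$ acts.

Finally, $\mu(C)\ge w_0q\ge q/2$ for every list. Hence
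$$\mathbb P(\theta\in C\text{ and the subject acts})=\mathbb E\big[\mu(C)\,\mathbf 1\{\text{acts on observing }C\}\big]\ge\frac q4\big(1-e^{-\Lambda\Phi_C/4}\big).$$
Divide by $q$ and use concavity. ∎

**Proof of Theorem 5.2.** Let $Z$ be the largest $T(\theta_j)$ among entries with $T(\theta_j)\le w_j$, and let $Z=0$ if there is none. For such an entry, the action of cost $T(\theta_j)$ succeeds wherever a cheaper action does. It also succeeds at $\theta_j$, where all cheaper actions fail. Since $w_j\ge T(\theta_j)$, it is weakly better than each cheaper action. Thus $U(\mathcal S)\ge\mathbb E\varphi(Z)$.

For $y\ge0$, let $\Phi_y=\mathbb E_\Pi[\mathbf 1\{T>y\}/T]$. By Lemma C.2,
$$\mathbb P(Z>y)\ge1-e^{-\Lambda\Phi_y}.$$

Now fix any private policy, and let $X$ be the cost of the chosen action. Suppose $X=x>y$ at posterior $\mu$. Comparing the chosen action with the most expensive action of cost at most $y$ gives $\mu(y<T\le x)\ge x-y$. Hence $\mathbb E_\mu[\mathbf 1\{T>y\}/T]\ge1-y/x$.

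Averaging over signals gives $\Phi_y\ge\mathbb P(WX>y)$, where $W$ is an independent uniform variable on $[0,1]$. By concavity, for every $y\ge0$,
$$\mathbb P(Z>y)\ge(1-e^{-\Lambda})\,\mathbb P(WX>y).$$
Integrating against $d\varphi(y)$, and using $\varphi(WX)\ge W\varphi(X)$, we obtain
$$\mathbb E\varphi(Z)\ge(1-e^{-\Lambda})\,\mathbb E\varphi(WX)\ge\tfrac12(1-e^{-\Lambda})\,\mathbb E\varphi(X).$$
∎

**Proof of Theorem 5.3.**

*One manipulation: the guarantee.* Let $b$ be the manipulation. Let $F$ be the event that $b$ fails and some desirable action succeeds. A desirable action can be weakly better than $b$ only if $\mu(F)\ge\gamma_0$. Markov's inequality gives $\mathrm{OPT}\le\Pi(F)/\gamma_0$. On $F$ the null action also fails, so a fully informed subject takes a desirable action. Full disclosure therefore obtains at least $\gamma_0\,\mathrm{OPT}$.

In both constructions below, there are $N$ equally likely rules, the null action always fails, and there is one desirable action, of cost $\gamma_0$. Lemma E.1 with $k=N$ makes the rules linear.

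*One manipulation: tightness.* Fix $p\in(0,1)$. Choose $s$ uniformly, and put each other rule into a set $B$ independently with probability $p$. The desirable action succeeds on $\{s\}$, and the manipulation succeeds on $B$. The subject takes the desirable action exactly when $\mu_s-\mu(B)\ge\gamma_0$.

Order the rules by decreasing posterior probability. If $s$ has rank $i$, this condition requires that none of its $i-1$ predecessors lie in $B$. Hence
$$\mathrm{PUB}(P)\le\frac1N\sum_{i\ge1}(1-p)^{i-1}=\frac1{pN}.$$
With probability tending to $1$ as $N\to\infty$, at least $1/\gamma_0$ rules lie outside $B\cup\{s\}$. A private policy can then pool $s$ with mass $(1/\gamma_0-1)/N$ from those rules and obtain $1/(\gamma_0N)$. Letting $N\to\infty$ and then $p\to1$ gives the ratio $\gamma_0$.

*Two manipulations.* Choose distinct $s,t$ uniformly. The desirable action succeeds on $\{s,t\}$, and the manipulations succeed on $\{s\}$ and $\{t\}$ respectively. The subject takes the desirable action exactly when $\mu_s\ge\gamma_0$ and $\mu_t\ge\gamma_0$. At most $1/\gamma_0$ rules have this much posterior probability, so
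$$\mathrm{PUB}(P)\le\frac1{\gamma_0^2N(N-1)}.$$
For $N\ge1/\gamma_0$, a private policy can pool $s$ and $t$ with mass $(1/\gamma_0-2)/N$ from the other rules and obtain $1/(\gamma_0N)$. The ratio tends to zero as $N\to\infty$. ∎
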